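\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\wass}{\mathrm{W}}
\newcommand{\cdist}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\what}{\widehat}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

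\title{\textbf{On Cram\'er metrics at the threshold of noise robustness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how strong a Cram\'er-type metric can be while remaining estimable from noisy
data at the parametric rate. For $1\le p<\infty$, we show that the discrete $L^p$ distance
between filtered signals can be estimated at this rate whenever the filter lies in weak
$L^2$, even if the filtered noise is of larger order. The estimator uses two exposures
with independent, heteroscedastic sub-Gaussian noise, and needs only a uniform bound on
the noise level. For homogeneous filters and $p$ not an even integer, this threshold is
sharp.

It follows that slicing is not needed for noise robustness in the plane: an unsliced
Cram\'er distance between Lipschitz images can be estimated from one noisy $n$-by-$n$
sample of each, with error $O(1/n)$. For $1<p<\infty$, this distance is equivalent to the
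$p$-Wasserstein distance on densities bounded above and below. In three or more
dimensions, no equivalent metric attains the parametric rate when $p\ne2$. We also find
the minimax rates for estimating sliced Cram\'er distances between bounded densities from
X-ray projections, at known directions, in white noise of level $\epsilon$. They are
$\epsilon$ for $p<\infty$ and $\epsilon\log(1/\epsilon)$ for $p=\infty$. For finite $p$,
in both the planar and tomographic problems, the distance is estimated at a faster rate
than the functions can be recovered in the same metric.
\end{abstract}

\section{Introduction}

The subject of this paper is the accuracy with which Cram\'er-type metrics can be
evaluated from noisy data. The univariate $p$-Cram\'er metric is the $L^p$ distance
between antiderivatives, and its sliced version is obtained by averaging over
one-dimensional projections. Leeb \cite{leeb1} showed that the sliced metrics combine two
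properties that are wanted in imaging. Like Wasserstein distances, they grow at most
linearly under deformations. They can also be computed from noisy samples on an
$n$-by-$n$ grid with error $O(1/n)$. This is the \emph{parametric rate}, the accuracy with
which one can estimate a single average of the pixels.

The second property is proved in \cite{leeb1} by showing that the noise itself has small
norm. Any argument of that kind limits the sensitivity of the metric, and slicing does
lose sensitivity: sliced distances control Wasserstein distances only with a H\"older
exponent \cite{carlier}. We show that the size of the noise is not the true limit. When
the noise is too large by a logarithmic factor, its effect on the distance can be
cancelled, although the noise cannot be removed from the data. This borderline case
includes the direct two-dimensional analogue of the Cram\'er metric. It also includes the
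sliced Cram\'er metrics, in every dimension, when the data are tomographic.

\subsection{Smoothing filters}

The concluding section of \cite{leeb1} asks about the robustness of metrics defined by
other smoothing filters, that is, metrics of the form $\|k\ast(f-g)\|_{L^p}$. Filtered
white noise has finite variance when $k\in L^2$. Theorem \ref{thm:filters} shows that, for
every finite $p$, the parametric rate persists when $k$ is only in weak $L^2$. The signal
is arbitrary, provided it is observed twice. The noise distributions may be unknown and
may change from pixel to pixel, under a known uniform bound on their sub-Gaussian norms.

Theorem \ref{thm:threshold} gives a converse. If $k$ is homogeneous of degree $\alpha-d$
on $\RR^d$ and $p$ is not an even integer, then the discrete distance can be estimated at
the parametric rate \emph{if and only if} $\alpha\ge d/2$. Below the threshold a power of
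$n$ is lost, and passing to an equivalent metric does not help.

\subsection{The role of slicing}

The antiderivative has a direct analogue in $\RR^d$, the operator $\nabla\Delta^{-1}$. We
call the resulting distance the \emph{unsliced Cram\'er metric}. For $1<p<\infty$ it is
stable under deformations, and it dominates every continuous norm that has this stability.
On densities bounded above and below, it is equivalent to the Wasserstein distance
$\wass_p$ (Proposition \ref{prop:geometry}).

In the plane, this metric lies exactly at the threshold. For Lipschitz images, Theorem
\ref{thm:images} estimates it from a single exposure of each image with error $O(1/n)$,
using one FFT-based convolution. By contrast, no reconstruction of the image has error of
smaller order than $\sqrt{\log n}/n$ in the same metric (Theorem \ref{thm:lower_plane}).
The extra factor is the one familiar from optimal matching \cite{akt}, and Theorem
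\ref{thm:points} removes it for samples from bounded planar densities as well. When
$d\ge3$ and $p\ne2$, no equivalent metric can be estimated at the parametric rate. For
these $p$, some weakening such as slicing is therefore necessary for volumes, and
unnecessary for images.

These planar results concern a metric equivalent to $\wass_p$. We do not obtain the
parametric rate for $\wass_p$ itself, and the equivalence does not include $p=1$.

\subsection{Tomographic data}

In computed tomography and cryo-electron microscopy one observes projections of the
functions to be compared. Sliced distances between the reconstructed volumes are used,
for example, for alignment \cite{mickelin}. Inverting the projections amplifies the noise
by half a derivative, which is exactly the margin that slicing provides. For X-ray data at
known directions in white noise of level $\epsilon$, we prove the following minimax rates
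over bounded densities, in every dimension $d\ge2$ (Theorems \ref{thm:tomography} and
\ref{thm:lower_tomography}).
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $1\le p<\infty$ & $p=\infty$\\
\hline
Recovering $f$ in the metric $\SC_p$ & $\epsilon\sqrt{\log(1/\epsilon)}$ & $\epsilon\log(1/\epsilon)$\\
\hline
Estimating $\SC_p(f,g)$ & $\epsilon$ & $\epsilon\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}
The sliced Wasserstein costs $\SW_p(f,g)^p$, $p<\infty$, can also be estimated with error
$O(\epsilon)$.

\subsection{The estimator and prior work}

All of the parametric upper bounds come from one estimator. We give the filtered data an
imaginary part that mimics its noise, apply an entire approximation of $|\cdot|^p$, and
integrate.

The ingredients have precedents. Imaginary noise as a means of removing Gaussian bias is
due to Stefanski \cite{stefanski}, and differences of replicates are used in place of
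simulated noise in \cite{devanarayan}. Lepski, Nemirovski and Spokoiny \cite{lns}
estimated $L^p$ norms by debiasing an approximation of $|\cdot|^p$, and sharp rates were
later found in \cite{cai,han}. In those works the noise decorrelates beyond a single
scale, and the rates are slower than parametric. Our second moment calculation is modelled
on the one that gives the $L^2$ phase of complex multiplicative chaos \cite{lacoin,junnila}.
To our knowledge, it has not been observed that these ideas yield exactly the parametric
rate for non-polynomial norms in logarithmically correlated noise. We obtain this without
Gaussianity and without knowledge of the variances.

For transport-type metrics between noisy images, the analyses in \cite{leeb1,leeb2,lager}
evaluate the metric directly on the noisy data; the bound for $\wass_1$ in \cite{lager}
carries a factor of $\log n$. Lower bounds for estimating Wasserstein distances from
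samples in higher dimensions appear in \cite{nwr}.

\subsection{Notation and conventions}

We write $|\cdot|$ for the Euclidean norm, and $z\cdot z'=\sum_i z_iz_i'$ without
conjugation. The exponent conjugate to $p$ is $q$. The unit ball is $\BB$, and the sphere
$\Sp^{d-1}$ carries its uniform probability measure. For unit vectors,
$|\theta\wedge\theta'|$ is the sine of the angle between them. We set $\Omega=[0,1]^d$ and
$\Omega^*=[-1,2]^d$, and extend functions on $\Omega$ or $\BB$ by zero.

The Fourier transform is $\what f(\xi)=\int f(x)e^{-2\pi\mi x\cdot\xi}dx$, and
$\|f\|_{\dot H^s}^2=\int|\xi|^{2s}|\what f(\xi)|^2d\xi$. The sub-Gaussian norm is
$\|\cdot\|_{\psi_2}$, as in \cite{vershynin}. The letters $C$ and $c$ denote positive
constants that may change between occurrences. They never depend on $n$ or $\epsilon$. We
write $a\asymp b$ when $cb\le a\le Cb$.

\subsection{Outline of the remainder of the paper}

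\begin{enumerate}
\item Section \ref{sec:background} defines the metrics and records their geometric properties.
\item Section \ref{sec:estimator} constructs the estimator and proves the general bound,
Theorem \ref{thm:general}.
\item Section \ref{sec:noise} applies that bound to filters, images, point clouds and
tomographic data.
\item Section \ref{sec:lower} proves the lower bounds.
\item Section \ref{sec:details} contains the proofs of several supporting results.
\item Section \ref{sec:conclusion} lists questions that remain open.
\end{enumerate}

\section{Background and preliminary results}
\label{sec:background}

The main symbols are collected in Table \ref{table:symbols}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Symbol & Meaning & Definition\\
\hline
$\D_{k,p}$ & Filter metric & \eqref{eq:filter}\\
$\V_{k,p}$ & Discrete filter norm & \eqref{eq:discrete}\\
$\SC_p$ & Sliced Cram\'er metric & \eqref{eq:sc}\\
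$\cdist_p$ & Unsliced Cram\'er metric & \eqref{eq:unsliced}\\
$T_{p,s}$ & Estimator of an $L^p$ norm & \eqref{eq:estimator}\\
\hline
\end{tabular}
\caption{Symbols used throughout the paper.}
\label{table:symbols}
\end{table}

\subsection{Filter metrics}

A \emph{filter} is a locally integrable function $k:\RR^d\to\RR^m$. For $f,g\in L^1(\Omega)$, let
\begin{align}
\label{eq:filter}
\D_{k,p}(f,g)=\|k\ast(f-g)\|_{L^p(\Omega^*)}.
\end{align}
Only the values of $k$ on $[-2,2]^d$ enter, and we measure their size by the weak $L^2$ norm
\[
\|k\|_{2,\infty}=\sup_{E\subset[-2,2]^d}|E|^{-1/2}\int_E|k|.
\]
For $0<\alpha<d$, we call $k$ \emph{homogeneous of order $\alpha$} if it is nonzero,
smooth away from the origin, and satisfies $k(tx)=t^{\alpha-d}k(x)$ for $t>0$. Such a
filter is locally in $L^2$ exactly when $\alpha>d/2$, and has $\|k\|_{2,\infty}<\infty$
exactly when $\alpha\ge d/2$.

Divide $\Omega^*$ into cubical cells of side $1/n$. We index them by
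$l\in\calJ^*=\{-n,\dots,2n-1\}^d$ and denote their centers by $t_l$. The cells of $\Omega$
correspond to $\calJ=\{0,\dots,n-1\}^d$. For $\|l\|_\infty<2n$, let $k[l]$ be the integral
of $k$ over the cube of side $1/n$ centered at $l/n$; otherwise let $k[l]=0$. For an array
$x\in\RR^{\calJ}$, put
\begin{align}
\label{eq:discrete}
(k\ast x)[l]=\sum_{j\in\calJ}k[l-j]\,x[j],
\qquad
\V_{k,p}(x)=\Big(n^{-d}\sum_{l\in\calJ^*}|(k\ast x)[l]|^p\Big)^{1/p}.
\end{align}
If $\bar x$ is the step function with values $x[j]$, then $(k\ast x)[l]=(k\ast\bar x)(t_l)$.
The discrete distance between two arrays is $\V_{k,p}$ of their difference.

\subsection{Sliced Cram\'er and sliced Wasserstein distances}

Let $H_f(\theta,t)=\int_{x\cdot\theta\le t}f(x)\,dx$. For compactly supported $f$ and $g$
with equal integrals, the sliced Cram\'er distance is
\begin{align}
\label{eq:sc}
\SC_p(f,g)=\|H_f-H_g\|_{L^p(\Sp^{d-1}\times\RR)}.
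\end{align}
For probability densities, $\SW_p(f,g)^p$ is the average over $\theta$ of $\wass_p^p$
between the projections of $f$ and $g$ onto $\theta$. One has $\SW_1=\SC_1$. For $p>1$ and
densities on $\BB$,
\begin{align}
\label{eq:sw}
\SW_p(f,g)^p=p(p-1)\int_{\Sp^{d-1}}\int_{[-1,1]^2}
\Big[\sign(t'-t)\big(H_f(\theta,t)-H_g(\theta,t')\big)\Big]_+|t-t'|^{p-2}\,dt\,dt'\,d\theta.
\end{align}
This is the sliced form of a formula in \cite{bobkov}. It holds because
$(y-x)_+^p=p(p-1)\iint_{x\le t<t'<y}(t'-t)^{p-2}$, and under the monotone coupling the
event $\{X\le t,\,Y>t'\}$ has probability $[H_f(\theta,t)-H_g(\theta,t')]_+$.

\subsection{The unsliced Cram\'er metric}

Let $k_0(x)=c_d\,x/|x|^d$, normalized so that $\dv k_0$ is the Dirac mass, and define
\begin{align}
\label{eq:unsliced}
\cdist_p(f,g)=\D_{k_0,p}(f,g).
\end{align}
When $d=1$ and $\int f=\int g$, this is the classical Cram\'er metric. When $d\ge2$, the
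filter $k_0$ is homogeneous of order $1$. When $d=2$, we have $|k_0(x)|=1/(2\pi|x|)$, and
so $\|k_0\|_{2,\infty}\le1$.

Following \cite{leeb1}, a $C^1$ diffeomorphism $\Phi$ acts by
$f_\Phi=(f\circ\Phi)|\det\nabla\Phi|$, and its size is
$\varepsilon(\Phi)=\sup_x|x-\Phi(x)|$. The next proposition is known in substance; for the
third part see \cite{peyre,ledoux}. We include a proof in Section \ref{sec:details}.

\begin{prop}
\label{prop:geometry}
Let $1<p<\infty$, and let $f,g\in L^p(\Omega)$ have equal integrals. There is
$C=C(d,p)$ such that:
\begin{enumerate}
\item If $f_\Phi\in L^p(\Omega)$, then
$\cdist_p(f,f_\Phi)\le C\,\varepsilon(\Phi)\,(\|f\|_{L^p}+\|f_\Phi\|_{L^p})$.
\item Let $\|\cdot\|_*$ be a seminorm on compactly supported $L^p$ functions of integral
zero, which is $L^p$-continuous on those supported in any fixed ball. Suppose that
$\|h-h(\cdot-y)\|_*\le|y|\,\|h\|_{L^p}$ for all $y$ and all compactly supported $h\in L^p$.
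Then $\|f-g\|_*\le C\,\cdist_p(f,g)$.
\item If $f$ and $g$ are probability densities with values in $[1/M,M]$ on $\Omega$, then
\[
C^{-1}M^{-1/q}\,\wass_p(f,g)\le\cdist_p(f,g)\le CM^{1/q}\,\wass_p(f,g).
\]
\end{enumerate}
\end{prop}

\begin{rmk}
The sliced metric is weaker by a power. In the plane, take a nonzero, non-negative
$\chi\in C_c^\infty(\Omega)$ and let $f-g=\lambda^{-1}\partial_1(\chi\cos\lambda x_1)$ with
$\lambda$ large. Testing against $\sin\lambda x_1$ gives $\cdist_p(f,g)\ge c/\lambda$.
Integrating by parts along lines gives
$|H_f-H_g|\le C\lambda^{-1}(1+\lambda|\theta_2|)^{-2}$, and hence
$\SC_p(f,g)\le C\lambda^{-1-1/p}$.
\end{rmk}

\section{Estimating norms with complex noise}
\label{sec:estimator}

Fix $m\ge1$ and $1\le p<\infty$. Let $\rho$ be an even Schwartz probability density on
$\RR^m$ whose Fourier transform is supported in $\{\|\xi\|_\infty\le1/(8\pi)\}$. The square
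of a suitable band-limited function will do. Set
\[
F=|\cdot|^p\ast\rho .
\]
By Lemma \ref{lem:derivatives} below, $F$ extends to an entire function on $\CC^m$. Given a
finite measure space $(\calX,\mu)$, a scale $s>0$ and a function $U:\calX\to\CC^m$, define
\begin{align}
\label{eq:estimator}
T_{p,s}(U)=s\,\Big|\int_\calX F\big(U(x)/s\big)\,d\mu(x)\Big|^{1/p}.
\end{align}

\begin{thm}
\label{thm:general}
Let $N$ be a measurable $\CC^m$-valued random field on $\calX$, with
$\sup_x\EE e^{t|N(x)|}<\infty$ for every $t>0$. Suppose that
\begin{align}
\label{eq:mgf}
\Big|\EE\exp\big(z\cdot N(x)+z'\cdot\overline{N(y)}\big)\Big|\le\Lambda(x,y)
\end{align}
for all $x,y\in\calX$ and all $z,z'\in\CC^m$ with $\|z\|_\infty,\|z'\|_\infty\le1/s$. Then
for every $u\in L^p(\mu;\RR^m)$,
\[
\Big(\EE\big|T_{p,s}(u+N)-\|u\|_{L^p(\mu)}\big|^2\Big)^{1/2}
\le C\,s\,\Big(1+\|\Lambda\|_{L^p(\mu\otimes\mu)}^{1/2}\Big),
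\]
where $C$ depends only on $p$, $m$, $\rho$ and $\mu(\calX)$.
\end{thm}

We make two remarks before the proof. They are the means by which \eqref{eq:mgf} will be
verified.

\begin{rmk}
\label{rmk:gaussian}
Let $m=1$, and let $X$ and $X'$ be independent, centered, real Gaussian fields with the
same covariance $K$. For $N=X+\mi X'$ the variances cancel:
\[
\EE\exp\big(zN(x)+z'\overline{N(y)}\big)=\exp\big(2zz'K(x,y)\big).
\]
We may therefore take $\Lambda=\exp(2|K|/s^2)$. The error of the direct estimate
$\|u+X\|_{L^p}$ is governed by $K(x,x)$. The error of $T_{p,s}$ is governed by the
exponential integrability of $K$ on $\calX\times\calX$, which tolerates a logarithmic
singularity on the diagonal.
\end{rmk}

\begin{rmk}
If $w_j$ are independent, centered, complex random variables, then expanding each factor
$\EE e^{w_j}$ to second order gives
\begin{align}
\label{eq:sums}
\Big|\EE\exp\sum_jw_j\Big|\le\exp\sum_j\Big(|\EE w_j^2|+\EE\big[|w_j|^3e^{|w_j|}\big]\Big).
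\end{align}
\end{rmk}

\begin{lem}
\label{lem:derivatives}
For all $v\in\RR^m$ and all multi-indices $\nu\ne0$, we have
$|\partial^\nu F(v)|\le C\,2^{-|\nu|}(1+|v|)^{p-1}$. In particular, $F$ is the restriction
of an entire function.
\end{lem}

\begin{proof}
Write $\partial^\nu=\partial_i\partial^{\nu'}$, so that
$\partial^\nu F=(\partial_i|\cdot|^p)\ast\partial^{\nu'}\rho$. Then
\[
|\partial^\nu F(v)|\le p\,(1+|v|)^{p-1}\int(1+|y|)^{p-1}|\partial^{\nu'}\rho(y)|\,dy.
\]
The Fourier transform of $\partial^{\nu'}\rho$ is $(2\pi\mi\xi)^{\nu'}\what\rho(\xi)$, and
on its support $2\pi\|\xi\|_\infty\le1/4$. Fix an integer $R>m+p$. The derivatives of this
transform up to order $R$ are bounded by $C(1+|\nu'|)^R4^{-|\nu'|}\le C2^{-|\nu'|}$. Hence
$|\partial^{\nu'}\rho(y)|\le C2^{-|\nu'|}(1+|y|)^{-R}$, which proves the bound. It follows
that the Taylor series of $F$ at any real point converges on $\CC^m$, and equals $F$ on
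$\RR^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By scaling we may take $s=1$. Let $I=\int F(u)\,d\mu$ and $\what I=\int F(u+N)\,d\mu$.

\paragraph{Step 1.}
Let $Z$ have density $\rho$. Then $I^{1/p}=\|u+Z\|_{L^p(\mu\otimes\rho)}$. By symmetry,
$u-Z$ has the same norm, so $I^{1/p}$ is at least the norm of $u$ and at least the norm of
$Z$. Together with the triangle inequality, this gives
\begin{align}
\label{eq:step1}
\big|I^{1/p}-\|u\|_{L^p}\big|\le C,\qquad I^{1/p}\ge c\,(1+\|u\|_{L^p}).
\end{align}

\paragraph{Step 2.}
The expectation in \eqref{eq:mgf} is an entire function of $(z,z')$. Cauchy's estimates on
the unit polydisc give
\[
\big|\EE\big[N(x)^\nu\,\overline{N(y)}^{\,\nu'}\big]\big|\le\nu!\,\nu'!\,\Lambda(x,y).
\]
Put $w=(1+|u|)^{p-1}$ and
\[
G(x)=F(u(x)+N(x))-F(u(x))=\sum_{\nu\ne0}\frac{\partial^\nu F(u(x))}{\nu!}N(x)^\nu .
\]
By Lemma \ref{lem:derivatives}, the absolute values of the terms sum to at most
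$Cw(x)e^{\|N(x)\|_1/2}$. The moment assumption on $N$ thus allows us to exchange sums,
integrals and expectations. We obtain
\[
\big|\EE[G(x)\overline{G(y)}]\big|
\le Cw(x)w(y)\Lambda(x,y)\sum_{\nu,\nu'}2^{-|\nu|-|\nu'|}
\le Cw(x)w(y)\Lambda(x,y).
\]
Integrating in $x$ and $y$ and using H\"older's inequality,
\begin{align}
\label{eq:step2}
\EE|\what I-I|^2\le C\|w\|_{L^q}^2\|\Lambda\|_{L^p}\le C(1+\|u\|_{L^p})^{2p-2}\|\Lambda\|_{L^p}.
\end{align}

\paragraph{Step 3.}
Since $|t^{1/p}-1|\le|t-1|$ for $t\ge0$, we have
$\big||\what I|^{1/p}-I^{1/p}\big|\le|\what I-I|/I^{1-1/p}$. By \eqref{eq:step2} and the
second part of \eqref{eq:step1}, the right side has second moment at most
$C\|\Lambda\|_{L^p}$. The first part of \eqref{eq:step1} completes the proof.
\end{proof}

\section{Discretizations and robustness to noise}
\label{sec:noise}

\subsection{Filters in weak $L^2$}

Let $Y^+$ and $Y^-$ be two noisy exposures of an array indexed by $\calJ$. Draw independent
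uniform signs $\tau[j]$, independently of the data, and form the complex array
\[
\widetilde Y[j]=\frac{Y^+[j]+Y^-[j]}2+\mi\,\tau[j]\,\frac{Y^+[j]-Y^-[j]}2 .
\]
Let $\mu$ give mass $n^{-d}$ to each point of $\calJ^*$. The estimator is
$T_{p,s}(k\ast\widetilde Y)$. We allow the two exposures to have slightly different means,
which will be useful in the next subsection.

\begin{thm}
\label{thm:filters}
Let $1\le p<\infty$, $n\ge3$, $\sigma>0$ and $\|k\|_{2,\infty}\le1$. Suppose that
\[
Y^\pm[j]=x[j]\pm\delta[j]+Z^\pm[j],
\]
where $x\in\RR^\calJ$ is arbitrary, the $\delta[j]$ are numbers with
$|\delta[j]|\le\sigma/\sqrt{\log n}$, and the $Z^\pm[j]$ are independent and centered with
$\|Z^\pm[j]\|_{\psi_2}\le\sigma$. There are constants $A$ and $C$, depending only on $d$,
$m$ and $p$, such that with $s=A\sigma n^{-d/2}$,
\[
\Big(\EE\big|T_{p,s}(k\ast\widetilde Y)-\V_{k,p}(x)\big|^2\Big)^{1/2}\le C\sigma n^{-d/2}.
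\]
\end{thm}

The hypothesis on the filter is used through the following lemma.

\begin{lem}
\label{lem:weak}
Suppose $\|k\|_{2,\infty}\le1$. Let $b[l]=n^{d/2}|k[l]|$, $B[l]=\sum_jb[l+j]\,b[j]$ and
$P=(4n)^d$. Then
\[
b[l]\le1,\qquad\sum_lb[l]^2\le1+\log P,\qquad\sum_lb[l]^3\le3,
\qquad\sum_l\big(e^{B[l]/(8e)}-1\big)\le P.
\]
\end{lem}

\begin{proof}
At most $P$ of the $b[l]$ are nonzero, and any $i$ of them have sum at most $\sqrt i$. The
$i$-th largest is therefore at most $i^{-1/2}$, which gives the first three bounds. For an
integer $r\ge1$, let $a=2r/(r+1)$. Then $\sum_lb[l]^a\le(r+1)P^{1/(r+1)}$, and Young's
inequality gives
\[
\sum_lB[l]^r\le\|b\|_{a}^{2r}\le(r+1)^{r+1}P\le(4r)^rP\le(4e)^r\,r!\,P.
\]
Summing the exponential series proves the last bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filters}]
The variables
\[
\eta_j=\widetilde Y[j]-x[j]
=\frac{Z^+[j]+Z^-[j]}2+\mi\tau[j]\Big(\delta[j]+\frac{Z^+[j]-Z^-[j]}2\Big)
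\]
are independent and centered, and $|\eta_j|$ has sub-Gaussian norm at most $C\sigma$. The
random sign makes the real and imaginary parts uncorrelated. The sum and the difference of
$Z^+[j]$ and $Z^-[j]$ have the same variance. Consequently
\[
\EE\eta_j^2=-\delta[j]^2 .
\]

We apply Theorem \ref{thm:general} with $u=k\ast x$ and $N=k\ast\eta$. At points
$l,l'\in\calJ^*$, the exponent in \eqref{eq:mgf} is $\sum_jw_j$, where
\[
w_j=a_j\eta_j+a_j'\overline{\eta_j},\qquad
|a_j|\le\frac{\sqrt m\,b[l-j]}{A\sigma},\qquad|a_j'|\le\frac{\sqrt m\,b[l'-j]}{A\sigma}.
\]
If $A\ge\sqrt m$, then $|w_j|\le2|\eta_j|/\sigma$, and
\begin{align*}
|\EE w_j^2|&\le\frac{b[l-j]^2+b[l'-j]^2}{\log n}+\frac{C}{A^2}\,b[l-j]\,b[l'-j],\\
\EE\big[|w_j|^3e^{|w_j|}\big]&\le C\big(b[l-j]^3+b[l'-j]^3\big),
\end{align*}
with $C$ independent of $A$. By \eqref{eq:sums} and the first three bounds of Lemma
\ref{lem:weak}, condition \eqref{eq:mgf} holds with
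\[
\Lambda(l,l')=C\exp\big(CA^{-2}B[l-l']\big).
\]
Choose $A$ so that $pCA^{-2}\le1/(8e)$. The last bound of the lemma gives
$\|\Lambda\|_{L^p}^p\le Cn^{-2d}(3n)^d\big((3n)^d+P\big)\le C$.
\end{proof}

\subsection{Images}

For Lipschitz images, neighboring pixels can take the place of the second exposure.

\begin{thm}
\label{thm:images}
Let $d=2$ and $1\le p<\infty$, and let $n\ge6$ be even. Suppose that $f,g\in L^1(\Omega)$
have equal integrals and that $f-g$ is $L$-Lipschitz on $\Omega$. We observe $f(t_j)+Z[j]$
and $g(t_j)+Z'[j]$ for $j\in\calJ$, where the noise variables are independent and centered,
with sub-Gaussian norms at most $\sigma$. There is an estimator $\what\cdist_p$, using only
the data, $\sigma$ and $L$, such that
\[
\Big(\EE\big|\what\cdist_p-\cdist_p(f,g)\big|^2\Big)^{1/2}\le C(p)\,\frac{\sigma+L}n .
\]
\end{thm}

\begin{rmk}
The estimator requires one discrete convolution, at cost $O(n^2\log n)$, and $O(n^2)$
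evaluations of the fixed function $F$. The corresponding theorem in \cite{leeb1} has the
same rate in $n$ for the sliced metric. It assumes smoother images. On the other hand, it
needs only a mean square bound on the sub-Gaussian norms, and it gives sub-Gaussian tails,
which we do not claim.
\end{rmk}

\begin{proof}
Let $h=f-g$, and subtract the two arrays of samples. Group the pixels into $2$-by-$2$
blocks, and let $Y^+$ and $Y^-$ be the averages over the two diagonals of each block. These
have the form required by Theorem \ref{thm:filters} on the grid of size $n/2$, with
$2\sigma+L$ in place of $\sigma$. Indeed, $x[j]$ is the mean of the four samples of $h$ in
the block, and $|\delta[j]|\le L/n$. That theorem estimates $\V_{k_0,p}(x)$ with error
$C(\sigma+L)/n$.

It remains to compare $\V_{k_0,p}(x)$ with $\cdist_p(f,g)$. Let $u=k_0\ast h$. Since
$\|\bar x-h\|_{L^\infty}\le CL/n$, we have $|k_0\ast\bar x-u|\le CL/n$ on $\Omega^*$. Since
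$h$ has integral zero, $\|h\|_{L^\infty}\le CL$. With $r=p+2$, the Calder\'on--Zygmund
inequality \cite{stein} then gives $\|\nabla u\|_{L^r}\le CL$. On each cell $Q$ of the
coarse grid, with center $t_Q$, Morrey's inequality gives
\[
\int_Q|u-u(t_Q)|^r\le Cn^{-r}\int_Q|\nabla u|^r .
\]
Summing over $Q$, we see that $u$ is within $CL/n$ of the step function with values
$u(t_Q)$ in $L^r(\Omega^*)$, and hence in $L^p(\Omega^*)$. Therefore
$|\V_{k_0,p}(x)-\cdist_p(f,g)|\le CL/n$.
\end{proof}

\subsection{Point clouds}

\begin{thm}
\label{thm:points}
Let $d=2$ and $1\le p<\infty$, and let $n$ be even. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$
be independent samples from probability densities $f$ and $g$ on $\Omega$, both bounded by
$M$. There is an estimator $\what\cdist_p$, using only the samples and $M$, whose root mean
square error for $\cdist_p(f,g)$ is at most $C(p)M/\sqrt n$.
\end{thm}

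\begin{proof}
Let $k_n$ equal $k_0$ where $|x|>n^{-1/2}$, and zero elsewhere. Then $u=k_n\ast(f-g)$ is
uniformly within $CM/\sqrt n$ of $k_0\ast(f-g)$. On $\Omega^*$, with Lebesgue measure, define
\[
U(x)=\frac1n\sum_{j=1}^n\big(1+\mi(-1)^j\big)\big(k_n(x-X_j)-k_n(x-Y_j)\big).
\]
Take $\what\cdist_p=T_{p,s}(U)$, with $s=AM/\sqrt n$ and $A\ge1$. Note that $M\ge1$. The
centered fields $\eta_j(x)=k_n(x-X_j)-k_n(x-Y_j)-u(x)$ satisfy
\[
|\eta_j(x)|\le C\sqrt n,\qquad\EE|\eta_j(x)|^3\le CM\sqrt n,\qquad
\EE\big[|\eta_j(x)||\eta_j(y)|\big]\le CM^2\log\frac{10}{|x-y|}.
\]
The field $N=U-u$ is the sum of the independent terms
$\zeta_j=n^{-1}\big((1+\mi)\eta_{2j}+(1-\mi)\eta_{2j-1}\big)$. Since
$(1+\mi)^2+(1-\mi)^2=0$, we have $\EE(z\cdot\zeta_j(x))^2=0$ for every $z$. For
$w_j=z\cdot\zeta_j(x)+z'\cdot\overline{\zeta_j(y)}$, with $z,z'$ as in \eqref{eq:mgf}, it
follows that
\[
|w_j|\le C,\qquad\sum_j\EE|w_j|^3\le C,\qquad\sum_j|\EE w_j^2|\le\frac C{A^2}\log\frac{10}{|x-y|}.
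\]
By \eqref{eq:sums} we may take $\Lambda=C(10/|x-y|)^{C/A^2}$. This belongs to
$L^p(\Omega^*\times\Omega^*)$ once $A=A(p)$ is large, and Theorem \ref{thm:general} applies.
\end{proof}

Proposition \ref{prop:geometry} and Chebyshev's inequality give the following consequence.

\begin{cor}
Let $1<p<\infty$, and let $f$ and $g$ be probability densities on $[0,1]^2$ with values in
$[1/M,M]$. Set $r_n=(\sigma+L)/n$ under the hypotheses of Theorem \ref{thm:images}, and
$r_n=n^{-1/2}$ under those of Theorem \ref{thm:points}. There is $C=C(p,M)$ such that for
each $t\ge1$, with probability at least $1-t^{-2}$,
\[
C^{-1}\wass_p(f,g)-Ct\,r_n\le\what\cdist_p\le C\,\wass_p(f,g)+Ct\,r_n .
\]
\end{cor}

\subsection{Tomographic data}
\label{sec:tomography}

Let $d\ge2$. The X-ray transform of $f$ is $\calP f(\omega,y)=\int f(y+t\omega)\,dt$, where
$\omega\in\Sp^{d-1}$ and $y\in\omega^\perp$. We observe $\calP f$ in white noise of known
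level $\epsilon$. That is, for bounded and square integrable $\Psi$ we have access to
\begin{align}
\label{eq:xray}
Y_f(\Psi)=\int_{\Sp^{d-1}}\int_{\omega^\perp}\Psi\,\calP f\,dy\,d\omega+\epsilon W(\Psi),
\end{align}
where $W$ is standard Gaussian white noise for the measure $dy\,d\omega$. The data $Y_g$
are of the same form, with independent noise.

\begin{thm}
\label{thm:tomography}
Let $d\ge2$ and $1\le p<\infty$. There is $C=C(d,p)$ such that:
\begin{enumerate}
\item For each $M$ there is an estimator of $\SC_p(f,g)$ with root mean square error at
most $C\epsilon$, for all $f,g\in L^1(\BB)$ with equal integrals and $L^1$ norms at most $M$.
\item There is an estimator of $\SW_p(f,g)^p$ with root mean square error at most
$C\epsilon$, for all probability densities $f$ and $g$ on $\BB$.
\end{enumerate}
\end{thm}

We first describe the linear part of the estimator, which is filtered back-projection.
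Polar coordinates give a constant $\kappa=\kappa(d)>0$ such that
\begin{align}
\label{eq:polar}
\int_{\Sp^{d-1}}\int_{\omega^\perp}G(\xi)\,d\xi\,d\omega=\kappa\int_{\RR^d}\frac{G(\xi)}{|\xi|}\,d\xi .
\end{align}
For real $\varphi\in C_c^\infty(\RR^d)$, let
$\Psi_\varphi(\omega,y)=\kappa^{-1}\int_{\omega^\perp}|\xi|\what\varphi(\xi)e^{2\pi\mi y\cdot\xi}d\xi$.
By the Fourier slice theorem and \eqref{eq:polar},
\begin{align}
\label{eq:fbp}
Y_f(\Psi_\varphi)=\int f\varphi+\epsilon W(\Psi_\varphi),\qquad
\EE\big[W(\Psi_\varphi)W(\Psi_{\varphi'})\big]
=\frac1\kappa\int|\xi|\,\what\varphi\,\overline{\what{\varphi'}}\,d\xi .
\end{align}
Fix a radial $\chi\in C_c^\infty(\RR^d)$ equal to $1$ on $\BB$. Fix also a smooth
nondecreasing function $\Theta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.
For $0<\delta\le1$, we use the smoothed half-spaces
\[
\varphi_{\theta,t}(x)=\chi(x)\,\Theta\big((t-x\cdot\theta)/\delta\big),
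\qquad(\theta,t)\in\Sp^{d-1}\times[-1,1].
\]
The data then provide the field $H_f^\delta+\epsilon X$, where
$H_f^\delta(\theta,t)=\int f\varphi_{\theta,t}$ and $X(\theta,t)=W(\Psi_{\varphi_{\theta,t}})$.
By Minkowski's inequality, for every $\theta$,
\begin{align}
\label{eq:bias}
\|H_f^\delta(\theta,\cdot)-H_f(\theta,\cdot)\|_{L^p}\le(2\delta)^{1/p}\|f\|_{L^1}.
\end{align}
The map $(\theta,t)\mapsto\varphi_{\theta,t}$ is $C\delta^{-2}$-Lipschitz into $C^1$, and
hence into $\dot H^{1/2}$. In particular, $X$ has a continuous version.

\begin{lem}
\label{lem:covariance}
With $C$ independent of $\delta$,
\[
\big|\EE[X(\theta,t)X(\theta',t')]\big|\le C\log\frac e{\max\{\delta,|\theta\wedge\theta'|\}}.
\]
\end{lem}

\begin{proof}
Write $\varphi=\varphi_{\theta,t}$ and $\varphi'=\varphi_{\theta',t'}$. If $D$ is a
derivative of fixed order in directions orthogonal to $\theta$, then $D\varphi$ and
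$\partial_\theta D\varphi$ have $L^1$ norms at most $C$, and $\partial_\theta^2D\varphi$ has
$L^1$ norm at most $C/\delta$. For $\xi=r\theta+\zeta$ with $\zeta\perp\theta$, it follows that
\[
|\what\varphi(\xi)|\le\frac C{(1+|r|)(1+\delta|r|)(1+|\zeta|)^{d+1}} .
\]
Let $\zeta'$ be the component of $\xi$ orthogonal to $\theta'$, so that
$|\zeta'|\ge|r||\theta\wedge\theta'|-|\zeta|$. The same estimate applied to $\varphi'$ gives
\[
|\xi||\what{\varphi'}(\xi)|\le\frac C{1+|\zeta'|}\le\frac{C(1+|\zeta|)}{1+|r||\theta\wedge\theta'|}.
\]
Insert these bounds in \eqref{eq:fbp} and integrate over $\zeta\in\theta^\perp$. The
covariance is at most
\[
C\int_0^\infty\frac{dr}{(1+r)(1+\delta r)(1+r|\theta\wedge\theta'|)},
\]
which is bounded as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tomography}]
Simulate an independent copy $X'$ of $X$, and set $U_f=H_f^\delta+\epsilon(X+\mi X')$.
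Construct $U_g$ in the same way, independently.

For the first part, take $\delta=\min\{1,(\epsilon/M)^p\}$. Apply Theorem \ref{thm:general}
to $U_f-U_g$ on $\Sp^{d-1}\times[-1,1]$, with $s=A\epsilon$. By Remark \ref{rmk:gaussian} and
Lemma \ref{lem:covariance}, we may take
\[
\Lambda=\big(e/|\theta\wedge\theta'|\big)^{C/A^2}.
\]
Since $d\ge2$, the function $|\theta\wedge\theta'|^{-1/2}$ is integrable. Thus
$\|\Lambda\|_{L^p}\le C$ for a suitable $A=A(d,p)$, and $T_{p,s}(U_f-U_g)$ estimates
$\|H_f^\delta-H_g^\delta\|_{L^p}$ with error $C\epsilon$. By \eqref{eq:bias}, this norm is
within $C\epsilon$ of $\SC_p(f,g)$.

For the second part we may assume $p>1$, and we take $\delta=\min\{1,\epsilon\}$. Formula
\eqref{eq:sw} reads
\[
\SW_p(f,g)^p=\frac12\|u\|_{L^1(\mu)}+\frac12\int u\,d\mu,
\]
where $u=\sign(t'-t)(H_f(\theta,t)-H_g(\theta,t'))$ and
$d\mu=p(p-1)|t-t'|^{p-2}dt\,dt'\,d\theta$. The measure $\mu$ is finite, and its marginals in
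$(\theta,t)$ and $(\theta,t')$ have bounded densities. By \eqref{eq:bias}, replacing $H$
with $H^\delta$ changes $u$ by at most $C\epsilon$ in $L^1(\mu)$.

Let $U=\sign(t'-t)(U_f(\theta,t)-U_g(\theta,t'))$. Its noise has the form in Remark
\ref{rmk:gaussian}, with covariance bounded by $C\epsilon^2\log(e/|\theta\wedge\theta'|)$.
As in the first part, $T_{1,A\epsilon}(U)$ estimates $\|u\|_{L^1(\mu)}$ with error
$C\epsilon$. The covariance bound is integrable, so $\int\operatorname{Re}U\,d\mu$ estimates
$\int u\,d\mu$ with error $C\epsilon$ as well.
\end{proof}

\section{Optimality}
\label{sec:lower}

We use Le Cam's method in the following form \cite[Chapter 2]{tsybakov}. Suppose two priors
give data distributions at total variation distance at most $1/2$. Suppose the target is at
most $\Delta$ under the first prior and at least $2\Delta$ under the second, each with
probability at least $0.9$. Then every estimator has worst-case expected error at least
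$c\Delta$. A $\chi^2$ divergence of at most $1$ implies the bound on total variation.

For an integer $r\ge1$, let $\calF_r$ consist of the probability densities $1+h$ on
$\Omega$, where $h\in C^r(\RR^d)$ is supported in $\Omega$ and all its derivatives of order
$0,\dots,r$ are bounded by $1/2$. In the \emph{Gaussian grid model}, we observe
$f,g\in\calF_r$ at the points $t_j$, $j\in\calJ$, with independent centered Gaussian noise
of fixed variance $\sigma^2>0$.

\subsection{Filters below the threshold}

\begin{thm}
\label{thm:threshold}
Let $k$ be homogeneous of order $\alpha$, and let $1\le p<\infty$. Assume that $\alpha<d/2$
if $p$ is not an even integer, and that $\alpha<(d/2)(1-1/p)$ if it is. Let $\D$ be any
function on $\calF_r\times\calF_r$ such that $A^{-1}\D_{k,p}\le\D\le A\,\D_{k,p}$ for some
$A$. There are $c,\gamma>0$ such that, in the Gaussian grid model with $n$ large, every
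estimator $\what\D$ satisfies
\[
\sup_{f,g\in\calF_r}\EE\big|\what\D-\D(f,g)\big|\ge c\,n^{-d/2+\gamma}.
\]
\end{thm}

\begin{rmk}
For $k=k_0$, the hypothesis holds whenever $d\ge3$ and $p\ne2$; for even $p\ge4$ this is
because $(3/2)(3/4)>1$. By Proposition \ref{prop:geometry}, if also $p>1$, the theorem
applies to every metric equivalent to $\wass_p$ on $\calF_r$.
\end{rmk}

The proof uses moment matching, as in \cite{lns,cai}. It rests on two lemmas, which are
proved in Section \ref{sec:details}.

\begin{lem}
\label{lem:moments}
Let $K\ge1$ be an integer, and suppose $p$ is not an even integer less than or equal to $K$.
For every $R\ge1$ there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ with
equal moments up to order $K$, such that $\int|t|^pd\pi_1>R\int|t|^pd\pi_0$.
\end{lem}

\begin{lem}
\label{lem:bump}
If $k$ is homogeneous, there is a smooth $\psi$, supported in the interior of $\Omega$ and
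with $\int\psi=0$, such that $\|k\ast\psi\|_{L^p(\Omega)}=1$ and
$\sum_{l\in\ZZ^d\setminus\{0\}}\|k\ast\psi\|_{L^p(l+\Omega)}\le1/2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By hypothesis, we can choose $K$ as in Lemma \ref{lem:moments} with
\[
\gamma_0=\frac d2-\alpha-\frac d{2K+2}>0 ;
\]
for even $p$, take $K=p-1$. Let $\pi_0$ and $\pi_1$ be given by that lemma with
$R=(7A^2)^p$. For a small constant $c_0$, set
\[
\ell=\lfloor n^{1/(2r+2d)}\rfloor,\qquad\lambda=c_0\,\sigma\,(\ell/n)^{d/2}\,\ell^{-d/(2K+2)}.
\]
Take $g=1$ and $f(x)=1+\lambda\sum_i\beta_i\psi(\ell x-i)$, where $i$ ranges over
$\{0,\dots,\ell-1\}^d$. The $\beta_i$ are independent, with law $\pi_0$ under the first
prior and $\pi_1$ under the second. Since $\lambda\ell^r\to0$, we have $f\in\calF_r$ for
large $n$.

\paragraph{Separation.}
By homogeneity, $k\ast(f-g)=\lambda\ell^{-\alpha}\sum_i\beta_i(k\ast\psi)(\ell\,\cdot-i)$.
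Split $k\ast\psi$ into its restrictions to the cubes $l+\Omega$. For fixed $l$, the integer
translates of such a piece have disjoint supports. Lemma \ref{lem:bump} therefore shows that
$\D_{k,p}(f,g)$ lies between $1/2$ and $3/2$ times
\[
\lambda\ell^{-\alpha}\Big(\ell^{-d}\sum_i|\beta_i|^p\Big)^{1/p}.
\]
By the law of large numbers and the choice of $R$, the separation condition in Le Cam's
method holds for $\D(f,g)$, with
$\Delta\asymp\lambda\ell^{-\alpha}\asymp n^{-d/2}\ell^{\gamma_0}$.

\paragraph{Indistinguishability.}
The bumps have disjoint supports, so the data reduce to independent variables
$a_i\beta_i+\xi_i$. Here the $\xi_i$ are standard Gaussians, and
$0\le a_i\le a=Cc_0\ell^{-d/(2K+2)}\le1$. Let $L_0$ and $L_1$ be the densities of one such
variable under the two priors, relative to the standard Gaussian measure. By symmetry of
$\pi_0$, we have $L_0\ge e^{-1/2}$. Expanding in Hermite polynomials,
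\[
\EE\big(L_1(\xi_i)-L_0(\xi_i)\big)^2
=\sum_{j>K}\frac{a_i^{2j}}{j!}\Big(\int t^j\,d(\pi_1-\pi_0)\Big)^2\le Ca^{2K+2}.
\]
The $\chi^2$ divergence of the full data is thus at most $\exp(C\ell^da^{2K+2})-1$. This is
at most $1$ when $c_0$ is small.
\end{proof}

\begin{rmk}
In this construction $f-g$ is $C\lambda\ell$-Lipschitz on $\RR^d$. If $x$ is its array of
samples, then $|\V_{k,p}(x)-\D_{k,p}(f,g)|\le C\lambda\ell/n=o(\Delta)$. So the same lower
bound holds for estimating $\V_{k,p}(x)$, and a second exposure only divides $\sigma$ by
$\sqrt2$. Together with Theorem \ref{thm:filters}, this proves the criterion
$\alpha\ge d/2$ stated in the introduction.
\end{rmk}

\subsection{Distances versus reconstructions}

\begin{thm}
\label{thm:lower_plane}
Let $d=2$, $1\le p<\infty$ and $r\ge1$. In the Gaussian grid model with $n$ large, all
estimators $\what\cdist$ and $\what f$ satisfy
\[
\sup_{f,g\in\calF_r}\EE\big|\what\cdist-\cdist_p(f,g)\big|\ge c\,\frac\sigma n,
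\qquad
\sup_{f\in\calF_r}\EE\,\cdist_p(\what f,f)\ge c\,\frac{\sigma\sqrt{\log n}}n .
\]
\end{thm}

\begin{thm}
\label{thm:lower_tomography}
Let $d\ge2$, and let $f$ and $g$ range over the probability densities on $\BB$ that are
bounded by $2/|\BB|$. In the model \eqref{eq:xray}, as $\epsilon\to0$, for each fixed
$1\le p<\infty$,
\[
\inf_{\what\SC}\sup_{f,g}\EE\big|\what\SC-\SC_p(f,g)\big|\asymp\epsilon,
\qquad
\inf_{\what f}\sup_f\EE\,\SC_p(\what f,f)\asymp\epsilon\sqrt{\log(1/\epsilon)} .
\]
When $p=\infty$, both quantities are of order $\epsilon\log(1/\epsilon)$.
\end{thm}

In these two statements, $\what f$ denotes an estimator of $f$. Both theorems follow from
the next lemma.

\begin{lem}
\label{lem:sequence}
Let $I$ be a finite set and $\beta\in[-1,1]^I$. Suppose we observe $S\beta$ in standard
white noise, where $S$ is a linear map of norm at most $1$ from $\RR^I$ to a Hilbert space.
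\begin{enumerate}
\item Let $w_i$, $i\in I$, be real functions in $L^1(\mu)$, and let
$\Gamma(x,y)=\sum_iw_i(x)w_i(y)$. With a universal $c>0$, every estimator $\what u$ satisfies
\[
\sup_\beta\EE\Big\|\what u-\sum_i\beta_iw_i\Big\|_{L^1(\mu)}\ge c\int\Gamma(x,x)^{1/2}d\mu(x).
\]
\item Suppose independent draws $\beta,\beta'$ from a prior satisfy
$\EE\exp(\beta\cdot\beta')\le2$. Then the data under this prior and the data under
$\beta=0$ are at total variation distance at most $1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y=\beta+\xi$, with $\xi$ a standard Gaussian vector. The data can be simulated by
adding to $Sy$ an independent Gaussian noise with covariance $\mathrm{Id}-SS^*$. We may
therefore assume that $y$ is observed. The second part follows, since the $\chi^2$
divergence for $y$ equals $\EE\exp(\beta\cdot\beta')-1$.

For the first part, take $\beta$ uniform on $\{-1,1\}^I$. Let $\beta'$ be a conditionally
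independent draw from the posterior given $y$. The pairs $(\beta,y)$ and $(\beta',y)$ have
the same law, so twice the Bayes risk is at least
$\EE\|\sum_i(\beta_i-\beta_i')w_i\|_{L^1}$. The differences $\beta_i-\beta_i'$ are
independent, symmetric and bounded, with a fixed nondegenerate law. Comparing second and
fourth moments gives $\EE|\sum_i(\beta_i-\beta_i')w_i(x)|\ge c\,\Gamma(x,x)^{1/2}$.
\end{proof}

We apply the lemma to a family of bumps on many scales. Let $\phi\ge0$ be smooth, radial,
nonzero and supported in $\{|x|<1/2\}$. For $\tau\in\{0,1/2\}$, define
\[
\psi_{j,z}(x)=2^{j(d/2+\tau)}(\Delta\phi)(2^jx-z),\qquad
h_j=\sum_z\beta_{j,z}\psi_{j,z},\qquad h_\beta=\sum_{j=2}^Jh_j,
\]
where $z$ ranges over a finite subset of $\ZZ^d$ to be specified. At a fixed scale the
supports are disjoint. Hence $\|h_j\|_{\dot H^s}\le C2^{j(s+\tau)}|\beta_j|$ for
$s=-1,0,1$, where $\beta_j=(\beta_{j,z})_z$. For $j\le j'$,
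\[
|\langle h_j,h_{j'}\rangle_{\dot H^{-\tau}}|
\le\|h_j\|_{\dot H^{1-2\tau}}\|h_{j'}\|_{\dot H^{-1}}
\le C2^{-(1-\tau)(j'-j)}|\beta_j||\beta_{j'}|.
\]
Summing over $j$ and $j'$ gives, uniformly in $J$,
\begin{align}
\label{eq:bessel}
\|h_\beta\|_{\dot H^{-\tau}}\le C|\beta|.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:lower_plane}]
Take $\tau=0$, $z\in\{1,\dots,2^j-1\}^2$ and $J=\lfloor\log_2(n)/(2r+2)\rfloor$. Let $g=1$
and $f=1+c_0(\sigma/n)h_\beta$. For large $n$, $f\in\calF_r$ whenever all
$|\beta_{j,z}|\le1$. Since $\|\nabla h_\beta\|_{L^\infty}\le C4^J|\beta|\le Cn|\beta|$,
\eqref{eq:bessel} gives
\[
n^{-2}\sum_{l\in\calJ}h_\beta(t_l)^2
\le2\|h_\beta\|_{L^2}^2+Cn^{-2}\|\nabla h_\beta\|_{L^\infty}^2\le C|\beta|^2 .
\]
For small $c_0$, Lemma \ref{lem:sequence} therefore applies to the data, after subtracting
$1$ and dividing by $\sigma$. Its second part, for the point mass with one coordinate equal
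to $1/2$ and the others zero, gives the first bound of the theorem.

The first component of $k_0\ast\psi_{j,z}$ is $w_{j,z}(x)=(\partial_1\phi)(2^jx-z)$. For
each $j$, the sum $\sum_zw_{j,z}^2$ is at most $C$ and has integral at least $c$. Hence
$\Gamma(x,x)\le CJ$ and $\int\Gamma(x,x)\,dx\ge cJ$, which together imply
$\int\Gamma(x,x)^{1/2}dx\ge c\sqrt J$. The first part of the lemma gives the second bound,
because $\cdist_p\ge c\,\cdist_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower_tomography}]
We treat the upper bounds first.

\paragraph{Upper bounds.}
For the distance with $p<\infty$, the bound is Theorem \ref{thm:tomography}. Next, take
$\delta=\epsilon^p$ in Section \ref{sec:tomography}. By \eqref{eq:bias} and Lemma
\ref{lem:covariance}, the expected $L^p$ distance from $H_f^\delta+\epsilon X$ to $H_f$ is
at most $C\epsilon\sqrt{\log(1/\epsilon)}$.

For $p=\infty$, take $\delta=\epsilon$. The bias is at most $C\epsilon$, since $f$ is
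bounded. The field $X$ has variance at most $C\log(1/\epsilon)$, and its canonical metric
is at most $C\epsilon^{-2}$ times the Euclidean one. Dudley's inequality \cite{vershynin}
gives $\EE\sup|X|\le C\log(1/\epsilon)$.

In each case, choose $\what f$ in the class so that the distance from $H_{\what f}$ to the
observed field is within $\epsilon$ of its infimum. This gives the upper bounds for
reconstruction. For $p=\infty$, the estimator $\SC_\infty(\what f,\what g)$ gives the upper
bound for the distance.

\paragraph{Lower bounds for $p<\infty$.}
Take $\tau=1/2$, $|z|\le2^{j-1}$ and $J=\lfloor\log_2(1/\epsilon)/(d+1)\rfloor$. Let $g$ be
uniform on $\BB$, and let $f=g+c_0\epsilon h_\beta$. Then $|f-g|\le C\sqrt\epsilon$, so $f$
belongs to the class for small $\epsilon$. By \eqref{eq:polar},
$\|\calP h_\beta\|_{L^2}^2=\kappa\|h_\beta\|_{\dot H^{-1/2}}^2$. By \eqref{eq:bessel}, Lemma
\ref{lem:sequence} applies when $c_0$ is small. The bound $c\epsilon$ for the distance
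follows as in the previous proof.

Let $a(t)=\int_{x_1\le t}\Delta\phi$. This function is nonzero and supported in
$[-1/2,1/2]$. The half-space integrals of $\psi_{j,z}$ are
\[
w_{j,z}(\theta,t)=2^{-j(d-1)/2}\,a(2^jt-z\cdot\theta).
\]
A slab of unit width contains at most $C2^{j(d-1)}$ of the points $z$, so
$\sum_zw_{j,z}^2\le C$. There are at least $c2^{jd}$ points in total, so
$\int_{-1}^1\sum_zw_{j,z}^2\,dt\ge c$ for every $\theta$. As before,
$\int\Gamma(x,x)^{1/2}d\mu\ge c\sqrt J$, where now $x=(\theta,t)$. This gives the lower
bound for reconstruction.

\paragraph{Lower bounds for $p=\infty$.}
For each $\theta$, let $x_\theta=(\theta,t)$, where $t$ is the smallest maximizer of
$\Gamma((\theta,t),(\theta,t))$ over $[-1,1]$. Then $\Gamma(x_\theta,x_\theta)\ge cJ$. By a
volume comparison, the intersection of two unit slabs with normals $\theta$ and $\theta'$
contains at most $C2^{j(d-2)}/|\theta\wedge\theta'|$ of the points $z$. Hence
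\[
|\Gamma(x_\theta,x_{\theta'})|\le C\sum_j\min\Big\{1,\frac{2^{-j}}{|\theta\wedge\theta'|}\Big\}
\le C\log\frac e{|\theta\wedge\theta'|}.
\]
Draw $\theta$ uniformly, and set $\beta_{j,z}=\gamma\,w_{j,z}(x_\theta)$. For two
independent draws, $\beta\cdot\beta'=\gamma^2\Gamma(x_\theta,x_{\theta'})$. If $\gamma$ is a
small constant, then $|\beta_{j,z}|\le1$ and $\EE\exp(\beta\cdot\beta')\le2$. Under this
prior,
\[
\SC_\infty(f,g)\ge c_0\epsilon\gamma\,\Gamma(x_\theta,x_\theta)\ge c\,\epsilon J,
\]
whereas $\beta=0$ gives distance zero. Le Cam's method proves the bound for the distance.
Since $g$ is fixed in this construction, the triangle inequality gives the same bound for
reconstruction.
\end{proof}

\section{Additional proof details}
\label{sec:details}

\subsection{Geometry of the unsliced metric}

\begin{proof}[Proof of Proposition \ref{prop:geometry}]
Let $h=f-g$, and define
\[
\|h\|_{-1}=\sup\Big\{\int h\varphi\ :\ \varphi\in C^1(\RR^d),\ \|\nabla\varphi\|_{L^q(\Omega)}\le1\Big\}.
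\]
We first show that $\|h\|_{-1}\asymp\cdist_p(f,g)$. By the Hahn--Banach theorem, $h=\dv v$
on $\RR^d$ for a vector field $v$ supported in $\Omega$, with $\|v\|_{L^p}=\|h\|_{-1}$.
Then $k_0\ast h=\nabla\Delta^{-1}\dv v$, and the Calder\'on--Zygmund inequality gives
$\cdist_p(f,g)\le C\|h\|_{-1}$. Conversely, take an admissible $\varphi$ and subtract its
mean over $\Omega$. By the Poincar\'e inequality and Sobolev extension \cite{stein}, its
restriction to $\Omega$ extends to a function $\widetilde\varphi$ supported in the interior
of $\Omega^*$, with $\|\nabla\widetilde\varphi\|_{L^q}\le C$. Therefore
\[
\int h\varphi=-\int(k_0\ast h)\cdot\nabla\widetilde\varphi\le C\,\cdist_p(f,g).
\]

For admissible $\varphi$, let $G$ be the Hardy--Littlewood maximal function of
$|\nabla\varphi|\mathbf 1_\Omega$, so that $\|G\|_{L^q}\le C$. We use the standard
inequality \cite{hajlasz}
\begin{align}
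\label{eq:maximal}
|\varphi(x)-\varphi(y)|\le C|x-y|\,(G(x)+G(y)),\qquad x,y\in\Omega.
\end{align}
Changing variables and applying \eqref{eq:maximal},
\[
\int\varphi\,(f-f_\Phi)=\int(\varphi-\varphi\circ\Phi^{-1})\,f
\le C\varepsilon(\Phi)\int G\,(|f|+|f_\Phi|).
\]
H\"older's inequality gives the first part.

For the second part, let $\eta$ be a smooth, compactly supported mollifier. Taking limits
of difference quotients gives $\|\partial_i(v_i\ast\eta)\|_*\le\|v_i\|_{L^p}$. Hence
$\|h\ast\eta\|_*\le C\|h\|_{-1}$, and we let $\eta$ tend to the Dirac mass.

For the third part, integrate \eqref{eq:maximal} against an optimal coupling of $f$ and
$g$. By H\"older's inequality, $\|h\|_{-1}\le CM^{1/q}\wass_p(f,g)$. In the other direction,
the densities $f_t=(1-t)f+tg$ solve the continuity equation with velocity $v/f_t$. The
$L^p(f_t)$ norm of the velocity bounds the speed of the curve in $\wass_p$
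\cite[Theorem 8.3.1]{ags}. Since $f_t\ge1/M$ on $\Omega$, this norm is at most
$M^{1/q}\|v\|_{L^p}$. Thus $\wass_p(f,g)\le M^{1/q}\|h\|_{-1}$.
\end{proof}

\subsection{Constructions for the lower bound}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
No polynomial $Q$ of degree at most $K$ satisfies $|t|^p\le Q(t)\le R|t|^p$ on $[-1,1]$.
Indeed, its order of vanishing at $0$ would equal $p$, and would be an even integer no
larger than $K$. The inequalities at any $K+1$ points confine $Q$ to a compact set, so they
are already infeasible on some finite set $E\subset[-1,1]$.

In $\RR^E$, separate the compact box $\prod_{t\in E}[\,|t|^p,R|t|^p\,]$ from the subspace of
polynomials of degree at most $K$. This yields a signed measure $\nu=\nu_+-\nu_-$ on $E$
that annihilates these polynomials and is strictly positive on the box. In particular,
\[
\int|t|^pd\nu_+>R\int|t|^pd\nu_- .
\]
The measures $\nu_+$ and $\nu_-$ have equal positive mass. Normalizing and symmetrizing them
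gives $\pi_1$ and $\pi_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bump}]
The filter $k$ is a tempered distribution and is not a polynomial, so $\Delta^dk\ne0$.
Choose $\phi\in C_c^\infty(\RR^d)$ such that $G=k\ast\Delta^d\phi$ is nonzero. The function
$G$ is smooth, and by homogeneity
\[
|G(x)|\le C(1+|x|)^{\alpha-3d}\le C(1+|x|)^{-d-1}.
\]
Let $x_0$ be the center of $\Omega$, and put $\psi(x)=(\Delta^d\phi)(R(x-x_0))$. Then
$(k\ast\psi)(x)=R^{-\alpha}G(R(x-x_0))$. As $R\to\infty$, the norm of $k\ast\psi$ in
$L^p(\Omega)$ is of order $R^{-\alpha-d/p}$. The sum of its norms over the other cubes is
$O(R^{-\alpha-d-1})$. Take $R$ large and normalize.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a metric can be estimable at the parametric rate even when the noise,
measured in that metric, is of larger order. In the plane, this gives an unsliced Cram\'er
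metric with the same rate as the sliced one. For tomographic data at known directions, it
gives the minimax rates of the sliced Cram\'er metrics themselves.

Several questions remain. First, we do not know whether the planar Earth Mover's Distance
can be estimated at the parametric rate. It is defined by a minimization over flows, whereas
Theorem \ref{thm:general} requires a field that depends linearly on the data.

Second, our bounds hold for each fixed pair of functions. A rotation-invariant distance
involves a minimum over a continuum of pairs. Treating it would require a bound on the
supremum of the estimation error, which second moments do not provide.

Finally, we have not optimized the constants or tested the estimator numerically. Its gain
over direct evaluation of the same metric is a factor of $\sqrt{\log n}$. The choice of
$\rho$ and $s$ will therefore matter at practical image sizes.

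\end{document}
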